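# A PRIMAL-DUAL INTERIOR-POINT ALGORITHM WHOSE BOUNDED RUNS YIELD KKT OR INFEASIBLE STATIONARY POINTS FOR ALMOST EVERY CONSTRAINT SHIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a line search primal-dual interior-point algorithm for minimizing $f(x)$ subject to $c_i(x)\le t$, $i=1,\dots,m$, where $f$ and $c$ are only continuously differentiable. We assume that the iterates are bounded and that the Hessian approximations are bounded, uniformly positive definite, and chosen without reference to $t$. No constraint qualification is assumed. For every $t$, each limit point of the outer iterates is a Fritz–John point or an infeasible stationary point of the largest constraint violation. For all $t$ outside a set of measure zero, each feasible limit point is a Karush–Kuhn–Tucker (KKT) point. From a fixed strictly feasible start, the multipliers can be bounded by a function of $t$ whose integral is at most the available decrease of $f$. This bound is sharp, and every compact null set can occur as the exceptional set. The result does not follow from generic regularity: in a twice continuously differentiable example, local minimizers of the barrier problems accumulate only at non-KKT points for a whole interval of $t$. With Lipschitz gradients and a strictly feasible start, the algorithm finds an unscaled $\epsilon$-KKT point in $O(\epsilon^{-2}\ln^3(1/\epsilon))$ evaluations for almost every $t$.

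**Key words.** nonlinear optimization, interior-point method, global convergence, regularity conditions, calmness

**AMS subject classifications.** 49M37, 65K10, 90C26, 90C30, 90C31, 90C51

## 1. Introduction

Interior-point methods for nonconvex programs can be analyzed without regularity assumptions, but the resulting theorems admit feasible limit points that have nothing to do with the objective function. This paper is about removing that possibility. We consider

$$\text{minimize } f(x)\quad\text{subject to } c(x)\le te, \tag{1.1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$, $e=(1,\dots,1)^\top$, and $t\in\Re$ is called the *shift*. The usual inequality constrained program is the case $t=0$. Unless more is stated, $f$ and $c$ are only continuously differentiable.

Wächter and Biegler [23] showed that many line search interior-point methods can stall at points with no stationarity property. Liu and Sun [19, Theorems 4.13 and 5.2] gave a line search method free of this defect, with guarantees like those of the trust region method in [6]. They assume twice continuously differentiable data, bounded iterates, and bounded, uniformly positive definite Hessian approximations. If their penalty parameter stays bounded, KKT points are obtained. Otherwise some limit point is either an infeasible stationary point of the constraint violation or a *singular* point, that is, a feasible point with linearly dependent active gradients.

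Later work has refined the singular alternative but has kept it; see [8, 10, 18]. Sequential optimality conditions [1] exclude non-KKT feasible limits under weak constraint qualifications [2]. The complexity results divide in the same way. Without a qualification, Hinder and Ye [14] and Li and Milz [17] bound the work needed for approximate Fritz–John points, and the first order bounds known to us for the unscaled KKT residual are of order $\epsilon^{-3}$ or worse; see [3]. Jiang et al. [15] obtain $O(\epsilon^{-2})$ under the linear independence constraint qualification (LICQ).

Constraint qualifications are often defended as generic. For constraints of class $C^n$, Spingarn and Rockafellar [21] proved that LICQ holds for almost every right-hand side. For semialgebraic constraints, Bolte, Hochart, and Pauwels [4] proved that the Mangasarian–Fromovitz qualification holds for all but finitely many shifts, and they deduced convergence results for an SQP method. Both arguments use theorems of Sard type, which fail at the smoothness assumed in [19]; see [13, 24]. Clarke [9] showed without such a theorem that *minimizers* have multipliers for almost every right-hand side. A local method, however, need not converge to a minimizer. In Example 7.2 the data are $C^2$, and for every $t\in(0,1]$ there are strict local minimizers of the barrier problems that accumulate only at singular non-KKT points.

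Our approach is to build Clarke's argument into the algorithm. We treat a ladder of tightened problems and record the best objective value found at each level. The record is a monotone function of the level, and it takes the place of the unknown optimal value function.

The convergence properties are as follows. They require bounded iterates and Assumption 4.1.

- For every $t$, each limit point of the outer iterates is a Fritz–John point or an infeasible stationary point. For almost every $t$, each is a KKT point or an infeasible stationary point (Theorem 5.2). The three alternatives of [19] thus become two, for all limit points and with one derivative fewer.
- From a fixed strictly feasible start, the limit points have multipliers bounded by a function of $t$ whose integral is at most the available decrease of $f$ (Theorem 4.6). This bound involves neither $n$, $m$, nor any Lipschitz constant. Even for polynomial data, it can fail by an exponential factor at other strict local minimizers (Example 7.3).
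- For $C^2$ data, almost every linear perturbation of $f$, almost every constant perturbation of $c$, and almost every $t$, the outer iterates either converge to a nondegenerate KKT point or accumulate only at infeasible stationary points (Corollary 5.3).
- With Lipschitz gradients and a strictly feasible start, an $\epsilon$-KKT point costs $O(\epsilon^{-2}\ln^3(1/\epsilon))$ evaluations for almost every $t$. This follows from a bound independent of $n$ (Theorem 6.3), so the results do not rest on an exhaustive search.

We know of no earlier local method with either of the first two properties. Some limits should be stated. The algorithm is not that of [19], and it measures infeasibility by the largest violation rather than the Euclidean norm. A prescribed shift, such as $t=0$, may be exceptional; no algorithm can avoid this (Example 7.1). We claim no fast local rate and report no numerical experiments.

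The paper is organized as follows. Section 2 describes the primal-dual step. Section 3 gives the algorithm for a strictly feasible start, and section 4 analyzes it. Section 5 treats arbitrary starting points and contains the main theorem. Section 6 bounds the number of evaluations, and section 7 gives the examples.

We write $g(x)=\nabla f(x)$, $A(x)=\nabla c(x)\in\Re^{n\times m}$, and
$$v(x)=\max_{1\le i\le m}c_i(x),$$
so that $x$ is feasible if and only if $v(x)\le t$. The norm $\|\cdot\|$ is Euclidean, $Y=\operatorname{diag}(y)$, and $\Lambda=\operatorname{diag}(\lambda)$. The words "null" and "almost every" refer to Lebesgue measure.

## 2. A penalty-barrier scheme

### 2.1. The basic idea

The optimal value of (1.1) is nonincreasing in $t$, so it is differentiable almost everywhere on any interval where it is finite. At a point of differentiability, a small violation of the constraints can reduce the objective only proportionally. A finite penalty parameter is then exact, and multipliers exist. This is the calmness argument of [9]. A related use of monotonicity in critical point theory is due to Struwe [22].

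The argument can be applied to the best value that an algorithm has *seen*, provided that two conditions hold. First, the runs for different shifts must produce the same record. Second, the algorithm must try to decrease penalty functions from its own iterates and must enter the results in the record. Section 3 arranges both. Here we describe the method used to decrease the penalty function

$$P(x)=f(x)+\rho\max\{v(x)-s,0\}, \tag{2.1}$$

where $s\in\Re$ is a *level* and $\rho>0$.

### 2.2. The approximate minimization of (2.1)

Let $\delta\in(0,1]$, $\mu=\delta^2$, and $c_0(x)\equiv s$. As in elastic interior-point methods [12], we form the barrier problem

$$\text{minimize } f(x)+\rho(u-s)-\mu\sum_{i=0}^m\ln y_i\quad\text{subject to } c_i(x)+y_i=u,\quad i=0,\dots,m. \tag{2.2}$$

For fixed $x$, let $\phi(x)$ be the minimum over $(u,y)$. The minimizer is determined by the scalar equation

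$$\sum_{i=0}^m\lambda_i=\rho,\qquad\text{where }\ \lambda_i=\frac{\mu}{y_i},\quad y_i=u-c_i(x)>0. \tag{2.3}$$

By the implicit function theorem, $\phi$ is continuously differentiable and $\nabla\phi=g+\bar A\lambda$, where $\bar A=(0,A)$.

The search direction solves the primal-dual system

$$\begin{aligned}(1+\rho)Bd_x+\bar Ad_\lambda&=-(g+\bar A\lambda), & e^\top d_\lambda&=0,\\ \Lambda d_y+Yd_\lambda&=0, & \bar A^\top d_x+d_y&=d_ue,\end{aligned} \tag{2.4}$$

where $B$ is symmetric and, for fixed positive constants $\nu_1$ and $\nu_2$,

$$\nu_1I\preceq B\preceq\nu_2I. \tag{2.5}$$

The solution is unique, because (2.4) is the optimality system of the strictly convex quadratic
$$\nabla\phi^\top d_x+\tfrac12(1+\rho)d_x^\top Bd_x+\tfrac12\mu\|Y^{-1}(d_ue-\bar A^\top d_x)\|^2$$
in $(d_x,d_u)$. Multiplying the first equation by $d_x$ and using the other three gives

$$-\nabla\phi(x)^\top d_x=(1+\rho)d_x^\top Bd_x+\mu\|Y^{-1}d_y\|^2=:\omega^2,\qquad\omega\ge0. \tag{2.6}$$

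**PROCEDURE 2.1** (input $z,s,\rho,\delta$). Set $x:=z$.

1. If $v(x)>s+\delta$, stop with *exit*.
2. Compute $y,\lambda$ by (2.3), choose $B$, and solve (2.4). If $\omega\le\delta/2$, stop with *success* and return $x$ together with $\hat\lambda_i=\lambda_i+(d_\lambda)_i$, $i=1,\dots,m$.
3. Find the largest $\beta\in\{1/2,1/4,\dots\}$ such that $\alpha=\beta\delta/\omega$ satisfies
$$\phi(x+\alpha d_x)\le\phi(x)-\alpha\omega^2/4. \tag{2.7}$$
Set $x:=x+\alpha d_x$ and go to 1.

The line search is finite by (2.6). The *iterates* of a call are all the values taken by $x$, including the first and the last.

**PROPOSITION 2.2.** *Let $\gamma=\sqrt{\nu_1}/8$. Each step from $x$ to $x^+$ satisfies*

$$\|x^+-x\|\le\beta\delta/\sqrt{\nu_1},\qquad \phi(x)-\phi(x^+)\ge\beta\delta^2/8\ge\gamma\delta\|x^+-x\|. \tag{2.8}$$

*In the case of success, $\hat\lambda\ge0$, $\|\hat\lambda\|_1\le\rho$, and*

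$$\|g(x)+A(x)\hat\lambda\|\le\delta\sqrt{\nu_2(1+\rho)},\qquad \hat\lambda_i\big(\max\{v(x),s\}-c_i(x)\big)\le2\delta^2,\quad i=1,\dots,m. \tag{2.9}$$

*Proof.* By (2.6), $\sqrt{\nu_1}\|\alpha d_x\|\le\alpha\omega=\beta\delta$. A step is taken only if $\omega>\delta/2$, so $\alpha\omega^2/4\ge\beta\delta^2/8$. This proves (2.8).

If $\omega\le\delta/2$, then $\|\Lambda^{-1}d_\lambda\|=\|Y^{-1}d_y\|\le1/2$. Hence $0\le\lambda+d_\lambda\le2\lambda$, and the components of $\lambda+d_\lambda$ sum to $\rho$. The second inequality in (2.9) follows from $\lambda_iy_i=\delta^2$ and $u>\max\{v(x),s\}$. The first follows from $g+A\hat\lambda=-(1+\rho)Bd_x$ and $\|Bd_x\|^2\le\nu_2d_x^\top Bd_x$. □

## 3. The algorithm for a strictly feasible start

Suppose that a point $\bar x$ with $s_0:=v(\bar x)<t$ is known. The algorithm keeps an *archive* of entries $(w,\ell)$, where $w$ is a point and $\ell\ge v(w)$ is its *label*.

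**ALGORITHM 3.1.** Start with the single entry $(\bar x,s_0)$. For the stages $j=1,2,\dots$, put $\delta_j=2^{-j}$. Perform Steps 1–4 for the levels $s=s_0,\ s_0+\delta_j,\ s_0+2\delta_j,\dots$ in this order, as long as $s+\delta_j\le t$.

*Step 1 (starting point).* Among the archived points with label at most $s$, let $z$ have the least value of $f$. Break ties lexicographically.

*Step 2 (update of $\rho$).* For $\rho=1,2,4,\dots$, call Procedure 2.1 with input $(z,s,\rho,\delta_j)$ until a call succeeds. Denote its output by $x(j,s)$, $\lambda(j,s)$, and its penalty parameter by $\rho(j,s)$.

*Step 3 (tests).* For all $k,l\in\{1,\dots,j\}$, call Procedure 2.1 with input $(x(j,s),\,s,\,k/l,\,1/l)$.

*Step 4 (update of the archive).* Store each iterate $w$ of these calls with the label $\max\{v(w),s+\delta_j\}$.

If $s_j$ is the last level of stage $j$, the *outer iterate* is $(x^j,\lambda^j)=(x(j,s_j),\lambda(j,s_j))$.

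We make the following remarks.

- The outer iterate is defined as soon as $\delta_j\le t-s_0$, and then
$$t-2\delta_j<s_j\le t-\delta_j. \tag{3.1}$$
- The archive resembles a filter [11], but it supplies starting points and is not used to accept steps. Increasing constraint levels are also used in [5], under a constraint qualification.
- Steps are taken only from points with $v(x)\le t+1$. The iterates are therefore bounded whenever that set is bounded.

We require that the matrices $B$ in a call be generated by a fixed deterministic rule from the input and the history of that call. The choice $B=I$ is allowed, as is a safeguarded quasi-Newton update restarted at each call. With $\bar x$ fixed, *run $t$* means the execution of Algorithm 3.1 for the shift $t$. A *node* is a pair $(j,s)$ that the run treats.

**PROPOSITION 3.2.** *Let $s_0<t<T$, and suppose that run $T$ completes each of its nodes. Then every node of run $t$ produces the same iterates and entries in both runs. Every entry of run $T$ with label at most $t$ is an entry of run $t$.*

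*Proof.* The nodes of run $t$ are the nodes of run $T$ with $s+\delta_j\le t$, in the same order. The other nodes of run $T$ produce only labels greater than $t$, which Step 1 ignores at every node of run $t$. By induction over the nodes of run $t$, Step 1 selects the same point in both runs. Steps 2–4 depend only on that point and on $(j,s)$. □

## 4. The analysis of global convergence

The following assumption is in force for the rest of the paper.

**ASSUMPTION 4.1.**

1. *The functions $f$ and $c$ are continuously differentiable on $\Re^n$.*
2. *The matrices $B$ satisfy (2.5) and are generated by a rule of the kind described in section 3, which does not involve $t$.*

A run is called *bounded* if the iterates of all its calls form a bounded set.

**DEFINITION 4.2.** *A feasible point $x$ is a Fritz–John point if there is a nonzero $(\sigma,\lambda)\ge0$ such that $\sigma g(x)+A(x)\lambda=0$ and $\lambda^\top(te-c(x))=0$. It is a KKT point with multiplier $\lambda$ if this holds with $\sigma=1$. For feasible $x$ and $\lambda\ge0$, the KKT residual is*
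$$r_t(x,\lambda)=\max\Big\{\|g(x)+A(x)\lambda\|,\ \max_i\min\{\lambda_i,\,t-c_i(x)\}\Big\}.$$
*A point $x$ is an infeasible stationary point if $v(x)>t$ and $0\in\operatorname{conv}\{\nabla c_i(x):c_i(x)=v(x)\}$.*

For a bounded run $t$, let $L\ge\max\{1,|t|\}$ bound $|f|$, $|c_i|$, $\|g\|$, and $\|\nabla c_i\|$ on all balls of radius $\nu_1^{-1/2}$ centered at iterates. The letter $C$ denotes positive constants, not always the same, that depend only on $L$, $m$, $\nu_1$, and $\nu_2$.

**LEMMA 4.3.** *In a bounded run, every call of Procedure 2.1 terminates. There is a constant $C_0$, depending only on $L$ and $m$, such that, with*
$$\eta(\rho,\delta)=C_0\delta^2(1+|\ln\delta|+|\ln\rho|),$$
*each iterate $w$ of a call with input $(z,s,\rho,\delta)$ satisfies*

$$|\phi(w)-P(w)|\le\eta(\rho,\delta)/2, \tag{4.1}$$
$$P(w)+\gamma\delta\|w-z\|\le P(z)+\eta(\rho,\delta), \tag{4.2}$$
$$v(w)\le s+C\delta. \tag{4.3}$$

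*Proof.* Suppose that a call takes infinitely many steps. Since $\phi$ is bounded below on its iterates, (2.8) shows that the accepted values of $\beta$ are summable and that the iterates converge. Thus eventually $\beta<1/2$, and the steplength $2\alpha$ was rejected. The mean value theorem gives a point $\xi$ with $\|\xi-x\|\le2\beta\delta/\sqrt{\nu_1}$ and $\nabla\phi(\xi)^\top d_x>-\omega^2/4$. By (2.6),
$$\|\nabla\phi(\xi)-\nabla\phi(x)\|>\frac{3\omega^2}{4\|d_x\|}\ge\frac38\sqrt{\nu_1}\,\delta.$$
Since $\beta\to0$, this contradicts the continuity of $\nabla\phi$.

By (2.3), $y_{\min}=u-\max\{v(w),s\}$ lies in $[\mu/\rho,(m+1)\mu/\rho]$. Also $y_i\le y_{\min}+2L$, because $|s|\le L$. Hence $|\ln y_i|\le|\ln(\mu/\rho)|+\ln(m+1+2L)$. The identity
$$\phi(w)-P(w)=\rho y_{\min}-\mu\sum_{i=0}^m\ln y_i$$
now gives (4.1). Summing (2.8) and applying (4.1) at $w$ and $z$ gives (4.2).

Every call starts from a point with $v\le s+\delta$; in Step 3 this holds because $1/l\ge\delta_j$. Every later iterate is one step away from such a point. So (4.3) follows from (2.8). □

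**LEMMA 4.4.** *In a bounded run $t$, Step 2 ends at every node with $\rho(j,s)\le C/\delta_j$, and all its calls have $\eta(\rho,\delta_j)\le Cj\delta_j^2$. The point $x(j,s)$ is feasible, and*

$$f(x(j,s))\le f(z)+Cj\delta_j^2, \tag{4.4}$$
$$r_t\big(x(j,s),\lambda(j,s)\big)\le\max\Big\{\delta_j\sqrt{\nu_2(1+\rho(j,s))},\ \ t-s+2\delta_j\Big\}. \tag{4.5}$$

*Proof.* Since $v(z)\le s$, we have $P(z)=f(z)$. If a call in Step 2 exits at $w$, then (4.2) gives

$$\rho\delta_j<\rho(v(w)-s)\le f(z)-f(w)+\eta(\rho,\delta_j). \tag{4.6}$$

If $X=\rho\delta_j\ge1$, this implies $X\le2L+C_0(1+\ln X)$, so $X\le C$. The bounds on $\rho(j,s)$ and $\eta$ follow, and (4.2) gives (4.4).

Success implies $v(x(j,s))\le s+\delta_j\le t$. For each $i$, either $s-c_i\le\delta_j$, in which case $t-c_i\le t-s+\delta_j$, or else $\lambda_i(j,s)\le2\delta_j$ by (2.9). Together with the first inequality in (2.9), this proves (4.5). □

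Now let run $T$ be bounded. It completes each node, so by Proposition 3.2 every run $t\in(s_0,T)$ is part of it. We use the constants of run $T$ for all these runs. Define the *record function*

$$V(t)=\inf\{f(w):(w,\ell)\text{ is stored at some time in run }T,\ \ell\le t\},\qquad s_0\le t\le T. \tag{4.7}$$

It is finite and nonincreasing.

**LEMMA 4.5.** *Suppose that $V$ is differentiable at $t\in(s_0,T)$. Then the outer iterates of run $t$ satisfy $f(x^j)\to V(t)$. Each of their limit points is a KKT point of (1.1) and has a multiplier with $\|\lambda\|_1\le|V'(t)|$.*

*Proof.* Let $z^j$ be the point chosen in Step 1 at the node $(j,s_j)$. By Proposition 3.2 and (3.1), each entry with label less than $t$ is eligible at this node for all large $j$. Therefore
$$\limsup_{j\to\infty} f(z^j)\le\lim_{t'\uparrow t}V(t')=V(t).$$
On the other hand, $x^j$ is stored with the label $s_j+\delta_j\le t$, so $f(x^j)\ge V(t)$. By (4.4), $f(x^j)\to V(t)$.

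Let $x^*$ be a limit point of $\{x^j\}$. It is feasible. Fix numbers $\rho>\rho'>|V'(t)|$ with $\rho$ rational. Choose $\tau\in(0,T-t)$ such that

$$V(t+a)\ge V(t)-\rho'a\qquad\text{for }0\le a\le\tau. \tag{4.8}$$

Let $l$ be a positive integer such that $l\rho$ is an integer, and put $\delta=1/l$ and $\eta=\eta(\rho,\delta)$. Note that $\eta/\delta\to0$ as $l\to\infty$. We take $l$ so large that $C\delta\le\tau$ in (4.3) and $2\eta/(\rho-\rho')\le\delta/2$.

For all large $j$, Step 3 makes the call with input $(x^j,s_j,\rho,\delta)$. Let $w^j$ be its last iterate and $a_j=\max\{v(w^j)-t,0\}$. By (4.3), $a_j\le\tau$. The label of $w^j$ is at most $t+a_j$, so (4.7) and (4.8) give
$$f(w^j)\ge V(t)-\rho'a_j.$$
For this call, $P(w^j)\ge f(w^j)+\rho a_j$ and $P(x^j)\le f(x^j)+\rho\delta_j$. Hence (4.2) yields, for all large $j$,

$$(\rho-\rho')a_j+\gamma\delta\|w^j-x^j\|\le f(x^j)-V(t)+\rho\delta_j+\eta\le2\eta. \tag{4.9}$$

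In particular $a_j\le\delta/2$. By (3.1), $v(w^j)\le s_j+2\delta_j+\delta/2\le s_j+\delta$ for all large $j$. The call therefore ends with success. By Proposition 2.2, (3.1), and (4.9), it returns $\hat\lambda\ge0$ with $\|\hat\lambda\|_1\le\rho$ and

$$\|g(w^j)+A(w^j)\hat\lambda\|\le\delta\sqrt{\nu_2(1+\rho)},\qquad \hat\lambda_i\big(t-c_i(w^j)\big)\le2\delta^2+2\rho\delta_j,\qquad \|w^j-x^j\|\le\frac{2\eta}{\gamma\delta}.$$

For each admissible $l$, choose one $j\ge l$ for which these estimates hold and $\|x^j-x^*\|\le1/l$. As $l\to\infty$, the points $w^j$ tend to $x^*$, and a subsequence of the vectors $\hat\lambda$ tends to some $\lambda\ge0$. We obtain $\|\lambda\|_1\le\rho$, $g(x^*)+A(x^*)\lambda=0$, and $\lambda_i(t-c_i(x^*))\le0$ for all $i$. Since $x^*$ is feasible, $\lambda$ is a KKT multiplier.

The set of multipliers at $x^*$ is closed. Letting $\rho\downarrow|V'(t)|$ completes the proof. □

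We can now state the convergence theorem for Algorithm 3.1.

**THEOREM 4.6.** *Suppose that Assumption 4.1 holds, that $T>s_0=v(\bar x)$, and that run $T$ is bounded.*

(i) *For every $t\in(s_0,T]$, the outer iterates of run $t$ are feasible, $r_t(x^j,\lambda^j)\to0$, and each limit point of $\{x^j\}$ is a Fritz–John point.*

(ii) *For almost every $t\in(s_0,T)$, $f(x^j)\to V(t)$, and each limit point of $\{x^j\}$ is a KKT point with a multiplier satisfying $\|\lambda\|_1\le|V'(t)|$. Moreover,*

$$\int_{s_0}^T|V'(t)|\,dt\le f(\bar x)-\inf\{f(x):v(x)\le T\}. \tag{4.10}$$

*Proof.* By Lemma 4.4 and (3.1), $r_t(x^j,\lambda^j)\le C\sqrt{\delta_j}$. Along a subsequence with $x^j\to x^*$, this forces $\lambda^j_i\to0$ whenever $c_i(x^*)<t$. Any limit of $(1,\lambda^j)/(1+\|\lambda^j\|_1)$ along that subsequence is a Fritz–John multiplier. This proves (i).

By Lebesgue's theorem on monotone functions, $V$ is differentiable almost everywhere and $\int_{s_0}^T|V'|\le V(s_0)-V(T)$. We have $V(s_0)=f(\bar x)$, and every point with label at most $T$ satisfies $v\le T$. Part (ii) now follows from Lemma 4.5. □

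By (i), the limit points satisfy the approximate KKT condition of [1]. At an exceptional shift they are therefore still KKT points under the cone-continuity qualification of [2].

## 5. The overall algorithm and its convergence

To look for a strictly feasible point we use the *feasibility version* of Procedure 2.1. It replaces $f$ by $0$, sets $\rho=1$ and $s=0$, and deletes the index $i=0$ from (2.2)–(2.4). Its exit test is $v(x)<t$.

The proof of Proposition 2.2 and the termination argument in Lemma 4.3 apply to this version unchanged. In the case of success they give

$$\hat\lambda\ge0,\qquad e^\top\hat\lambda=1,\qquad\|A(x)\hat\lambda\|\le\delta\sqrt{2\nu_2},\qquad\hat\lambda_i\big(v(x)-c_i(x)\big)\le2\delta^2. \tag{5.1}$$

**ALGORITHM 5.1** (the interior-point algorithm for (1.1)).

*Step 1.* Given $x^0\in\Re^n$, set $j:=1$.

*Step 2.* Call the feasibility version from $x^{j-1}$ with $\delta=2^{-j}$. If it succeeds, let its last iterate be the outer iterate $x^j$, increase $j$ by one, and repeat Step 2. If it exits, let $\bar x$ be its last iterate.

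*Step 3.* Apply Algorithm 3.1 from $\bar x$ and continue with its outer iterates.

**THEOREM 5.2.** *Suppose that Assumption 4.1 holds, and fix $x^0$. There is a null set $E\subset\Re$ such that the following statements hold for every shift $t$ for which the iterates of Algorithm 5.1, over all its calls, are bounded.*

(i) *There are infinitely many outer iterates. Each of their limit points is a Fritz–John point or an infeasible stationary point.*

(ii) *If $t\notin E$, then exactly one of two cases occurs.*

- *Step 3 is never reached, and every limit point of the outer iterates is an infeasible stationary point.*
- *Step 3 is reached, the objective values of the outer iterates converge, and every limit point of the outer iterates is a KKT point.*

*Proof.* Suppose that Step 3 is never reached. Every call terminates, so $\{x^j\}$ is infinite, and $v(x^j)\ge t$. By (5.1), each limit point $x^*$ satisfies
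$$0\in\operatorname{conv}\{\nabla c_i(x^*):c_i(x^*)=v(x^*)\}.$$
It is an infeasible stationary point if $v(x^*)>t$, and a Fritz–John point with $\sigma=0$ if $v(x^*)=t$. Together with Theorem 4.6(i), this proves (i).

The shift enters Step 2 only through the exit test. For every $t$, the iterates of Step 2 therefore form an initial segment of one fixed sequence, obtained by omitting that test. Let $t_*$ be the infimum of $v$ along this sequence. If Step 3 is never reached, then $t\le t_*$. If in addition $t\ne t_*$, every limit point is infeasible.

If Step 3 is reached, $\bar x$ is a term of the same sequence, so only countably many points $\bar x$ can occur. Fix one of them. Let $T_*(\bar x)$ be the supremum of the shifts for which Algorithm 3.1 has a bounded run from $\bar x$. If run $t$ is bounded and $t\ne T_*(\bar x)$, then by Proposition 3.2 run $T$ is bounded for some rational $T>t$. Theorem 4.6(ii) then applies to $t$, unless $t$ lies in a null set $E(\bar x,T)$.

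Let $E$ consist of the finite values among $t_*$ and the numbers $T_*(\bar x)$, together with all the sets $E(\bar x,T)$ for rational $T$ with bounded runs. This is a countable union of null sets, and (ii) follows. □

A KKT point may still be singular in the sense of [19]. For $C^2$ data, a generic perturbation excludes this as well. We call a KKT point *nondegenerate* if LICQ and strict complementarity hold and the Hessian of the Lagrangian, reduced to the null space of the active gradients, is nonsingular.

**COROLLARY 5.3.** *Suppose in addition that $f$ and $c$ are twice continuously differentiable. Apply Algorithm 5.1 to the data $f(x)-a^\top x$ and $c(x)-b$. For almost every $(a,b)\in\Re^{n+m}$, the following holds for almost every $t$. If the iterates are bounded, then the outer iterates either accumulate only at infeasible stationary points or converge to a nondegenerate KKT point.*

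*Proof.* We first consider the KKT points of minimizing $f(x)-a^\top x$ subject to $c(x)\le b$, by an argument of the kind used in [21]. For $I\subseteq\{1,\dots,m\}$, the map
$$\Psi_I(x,\lambda_I)=\big(g(x)+A_I(x)\lambda_I,\ c_I(x)\big)$$
is $C^1$ from $\Re^{n+|I|}$ to itself. For a $C^1$ map between spaces of equal dimension, the critical values form a null set [20]. The images of the hyperplanes $\lambda_i=0$, $i\in I$, are also null.

A KKT pair with active set $I$ solves $\Psi_I=(a,b_I)$. For almost every $(a,b)$, every such pair therefore has $\lambda_I>0$ and a nonsingular Jacobian of $\Psi_I$. This is nondegeneracy.

The regular points of the maps $\Psi_I$ are covered by countably many open sets on which these maps are diffeomorphisms. Each such set gives a $C^1$ branch $x(a,b)$. Since $g-a=-A_I\lambda_I$ and $c_I(x(a,b))=b_I$, the value $W=f(x)-a^\top x$ on the branch satisfies $\nabla_aW=-x$. The parameters at which two branches have equal values but different points thus lie on a $C^1$ hypersurface.

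Consequently, outside a null set $Z$ of parameters, all KKT points are nondegenerate and have distinct objective values. By Fubini's theorem, for almost every $(a,b)$ we have $(a,b+te)\notin Z$ for almost every $t$. In the second case of Theorem 5.2(ii), all limit points are KKT points with the same objective value. There is then only one limit point, and the bounded sequence converges. □

The corollary does not assert that LICQ holds on the whole feasible set. Example 7.2 shows that this can fail for an interval of shifts.

## 6. The number of evaluations

We return to Algorithm 3.1. In this section run $T$ is bounded, and $g$ and each $\nabla c_i$ are also $L$-Lipschitz on each ball used to define $L$.

An *evaluation* returns $f$, $c$, $g$, and $A$ at one point. We charge one at the start of each call and one for each trial step, so the count also bounds the number of systems (2.4). The scalar equation (2.3) needs no further evaluations.

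**LEMMA 6.1.** *Every step uses at most $C$ evaluations and decreases $\phi$ by at least $\delta^2/C$.*

*Proof.* Let $\kappa=L/(2\nu_1)$. By (2.8), it suffices to prove (2.7) whenever $\beta\le1/(4\kappa+16)$.

At $(x+\alpha d_x,u+\alpha d_u)$, the slacks are $y_i(1+\zeta_i)$, where
$$\zeta_i=\frac{\alpha(d_y)_i-R_i}{y_i},\qquad |R_i|\le\frac L2\alpha^2\|d_x\|^2\le\frac{\kappa\alpha^2\omega^2}{1+\rho}.$$
Since $\sum_i1/y_i=\rho/\mu$, (2.6) gives $\|\zeta\|\le\beta+\kappa\beta^2\le2\beta\le1/2$. Hence the slacks are positive and $-\ln(1+\zeta_i)\le-\zeta_i+\zeta_i^2$.

The objective of (2.2) at this point is an upper bound for $\phi(x+\alpha d_x)$. Using $\rho d_u-\lambda^\top d_y=\lambda^\top\bar A^\top d_x$, we obtain
$$\begin{aligned}\phi(x+\alpha d_x)-\phi(x)&\le\alpha\nabla\phi^\top d_x+\tfrac L2(1+\rho)\alpha^2\|d_x\|^2+\mu\|\zeta\|^2\\&\le-\alpha\omega^2+(\kappa+4)\alpha^2\omega^2.\end{aligned}$$
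Since $\alpha\le2\beta$, the right-hand side is at most $-\alpha\omega^2/2$. □

**LEMMA 6.2.** (i) *Stages $1,\dots,j$ of run $T$ use at most $Cj4^j$ evaluations.*

(ii) *There is $j_0\le C$ such that, for $j\ge j_0$ and $K\in\{1,2,4,\dots\}$, at most $8L/(K\delta_j)$ levels of stage $j$ have $\rho(j,s)>K$.*

*Proof.* Fix a stage and write $\delta=\delta_j$. Let $F(s)$ be the value $f(z)$ selected in Step 1 at level $s$. Define $F$ in the same way at the grid point following the last level. Then $F$ is nonincreasing and $|F|\le L$.

(i) Suppose that a call in Step 2 takes $N\ge1$ steps. Its next-to-last iterate did not exit, so it is stored with the label $s+\delta$. By (4.1) and Lemmas 4.4 and 6.1,
$$F(s+\delta)\le F(s)+Cj\delta^2-(N-1)\delta^2/C.$$
Thus $N\le Cj+C(F(s)-F(s+\delta))/\delta^2$. There are at most $Cj$ such calls per level and at most $2L/\delta$ levels. Summing, Step 2 costs at most $C(j^22^j+j4^j)$ evaluations in the stage.

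A call in Step 3 starts with $P\le L+j2^{-j}$, and $P\ge-L$ at its iterates. By (4.1) and Lemma 6.1, it takes at most $Cl^2(1+\eta(k/l,1/l))\le Cj^2$ steps. Step 3 therefore costs at most $Cj^42^j$ evaluations in the stage. Summing over the stages proves (i).

(ii) We use a discrete form of the rising sun argument. Choose $j_0$ so that the bound on $\eta$ in Lemma 4.4 is at most $\delta/2$ for $j\ge j_0$. Call a level *bad* if $\rho(j,s)>K$. At a bad level $s$, the call with $\rho=K$ exits at some point $w$. The label of $w$ is $v(w)>s+\delta$, and (4.6) gives
$$F(s)-f(w)\ge\tfrac12K(v(w)-s).$$
The number of levels in $[s,v(w))$ is therefore at most
$$\frac{2(v(w)-s)}{\delta}\le\frac{4(F(s)-f(w))}{K\delta}.$$

Apply this to the first bad level $s$, then to the first bad level $s'\ge v(w)$, and so on. The resulting intervals cover all bad levels. Since $w$ is eligible at $s'$, we have $F(s')\le f(w)$. The differences $F(s)-f(w)$ therefore sum to at most $2L$, which proves (ii). □

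Let $N(t,\epsilon)$ be the number of evaluations made in run $t$ until Step 2, at some node, returns a pair with $r_t\le\epsilon$. The point of such a pair is feasible, and we call it an *$\epsilon$-KKT point*.

**THEOREM 6.3.** *Suppose that Assumption 4.1 holds, that run $T$ of Algorithm 3.1 is bounded, and that the gradients are Lipschitz as stated above. For $\epsilon\in(0,1/2]$ and $K\ge1$,*

$$N(t,\epsilon)\le CK\epsilon^{-2}\ln(K/\epsilon) \tag{6.1}$$

*for all $t\in[s_0+\epsilon,T]$ outside a union of at most $32L/(K\epsilon)$ intervals of length $2\epsilon$. The constant $C$ depends only on $L$, $m$, $\nu_1$, and $\nu_2$. In particular, as $\epsilon\downarrow0$ with $t\in(s_0,T]$ fixed,*

(i) *$N(t,\epsilon)=O(\epsilon^{-2}\ln^3(1/\epsilon))$ for almost every $t$;*

(ii) *for each $\theta\in(0,1)$, $N(t,\epsilon)=O(\epsilon^{-2-\theta}\ln(1/\epsilon))$ outside a set of shifts of Hausdorff dimension at most $1-\theta$;*

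(iii) *$N(t,\epsilon)=O(\epsilon^{-3}\ln(1/\epsilon))$ for every $t$.*

*Proof.* We may round $K$ up to a power of two. Let $j\ge j_0$ be the least index with $\delta_j\le\epsilon/(8\sqrt{(1+\nu_2)K})$. By Lemma 6.2(i) and Proposition 3.2, the first $j$ stages of run $t$ cost at most the right-hand side of (6.1).

For $t\ge s_0+\epsilon$, the window $[t-\epsilon/2,\,t-\delta_j]$ contains at least $\epsilon/(4\delta_j)$ levels of stage $j$ of run $t$. If one of them has $\rho(j,s)\le K$, then (4.5) gives $r_t\le\epsilon$. So (6.1) can fail only if every level in the window is bad.

Shifts more than $\epsilon$ apart have disjoint windows. By Lemma 6.2(ii), a family of failing shifts with mutual distances greater than $\epsilon$ has at most $32L/(K\epsilon)$ members. The intervals of radius $\epsilon$ about a maximal such family cover all failing shifts.

Since $N(t,\cdot)$ is monotone, it suffices to prove (i)–(iii) for $\epsilon=2^{-k}$. For (i), take $K=k^2$. The exceptional sets have measure at most $64L/k^2$, and the Borel–Cantelli lemma applies.

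For (ii), take $K=2^{k\theta}$. The $k$th exceptional set is covered by at most $32L\,2^{k(1-\theta)}$ intervals of length $2^{1-k}$. The $d$th powers of all these lengths are summable for every $d>1-\theta$. The shifts lying in infinitely many of the sets therefore form a set of dimension at most $1-\theta$.

For (iii), take $K=33L/\epsilon$, so that the exceptional set is empty. □

The exponent 2 in (i) is that of the dimension-free lower bound for unconstrained first order methods [7].

## 7. Examples

We first show that the exceptional set and the bound (4.10) cannot be improved under Assumption 4.1.

**EXAMPLE 7.1.** Let $E\subset\Re$ be a nonempty compact null set. Choose $\tau_k\downarrow0$ so that
$$\chi_k(t)=\max\{0,\,1-\operatorname{dist}(t,E)/\tau_k\}$$
has integral at most $2^{-k}$. Then $\chi=1+\sum_k\chi_k$ is locally integrable, is continuous as a map into $[1,\infty]$, and is infinite exactly on $E$.

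Let $c$ be the inverse of the function $t\mapsto\int_0^t\chi$. It is $C^1$, with $c'(x)=1/\chi(c(x))$. Take $n=m=1$ and $f(x)=-x$.

Problem (1.1) is strictly feasible and has the solution $c^{-1}(t)$. For $t\in E$ it has no KKT point at all. For $t\notin E$ its only KKT point has the multiplier $\chi(t)$, and $\int_{s_0}^T\chi$ equals the right-hand side of (4.10).

The remaining examples use the polynomial $\psi(\tau)=10\tau^3-15\tau^4+6\tau^5$. It satisfies $\psi(0)=0$, $\psi(1)=1$, and $\psi'(\tau)=30\tau^2(1-\tau)^2$. Also $\psi''>0$ on $(0,1/2)$ and on $(1,\infty)$.

The next example shows that, for $C^2$ data, a generic shift does not by itself remove the singular alternative. It uses sums of Cantor sets, as in Grinberg's counterexample to Sard's theorem [13].

**EXAMPLE 7.2.** Let $q=9/20$. Consider the Cantor subset of $[0,1]$ formed by repeatedly keeping the two end subintervals of relative length $q$. Its gaps of generation $k$ have length $\ell_k=(1-2q)q^{k-1}$ and are indexed by addresses $(a_1,\dots,a_{k-1})\in\{0,1\}^{k-1}$.

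Let $\bar\psi$ equal $\psi$ on $[0,1]$, equal $0$ to the left, and equal $1$ to the right. Put
$$h(\xi)=\sum_{k\ge1}\ \sum_{p}\tfrac34\,5^{-k}\,\bar\psi\big((\xi-p)/\ell_k\big),$$
where $p$ runs over the left endpoints of the gaps of generation $k$. The $k$th inner sum is $O((2/5)^k)$. Since the gaps are disjoint, its first two derivatives are $O((5q^2)^{-k})$. As $5q^2>1$, the function $h$ is $C^2$. At relative position $\tau$ in the gap with address $(a_i)$, summation gives
$$h=\sum_{i<k}a_i5^{-i}+\tfrac14\,5^{-k}\big(1+3\psi(\tau)\big).$$

Take $n=4$, $m=1$, and
$$f(x)=\sum_{i=1}^4\big(\max\{x_i-1,0\}^3-x_i\big),\qquad c(x)=\sum_{i=1}^4h(x_i).$$
We claim that, *for every $t\in(0,1]$ and every sequence $\mu_j\downarrow0$, the barrier functions $f-\mu_j\ln(t-c)$ have strict local minimizers $x^j\in[0,1]^4$ all of whose limit points are singular and are not KKT points.*

Given $j$, choose $k\ge j$ with $5^{1-k}\le t$ and $12\ell_k<\mu_j$. Let $M=\lfloor5^{k-1}t\rfloor-1$. Each base-5 digit of $M$ is a sum of four binary digits. There are therefore four gaps of generation $k$ such that the point $x(\tau)$, with its coordinates at relative position $\tau$ in these gaps, satisfies
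$$c(x(\tau))=M5^{1-k}+5^{-k}\big(1+3\psi(\tau)\big).$$
The slack $y=t-c(x(\tau))$ lies in $[5^{-k},\,9\cdot5^{-k}]$. Moreover, $\nabla f=-e$ and $\nabla c=\pi e$, where $\pi=\frac34\,5^{-k}\psi'(\tau)/\ell_k$.

The point $x(\tau)$ is stationary for the barrier function exactly when $y/\pi=\mu_j$. This ratio tends to infinity as $\tau\downarrow0$ and is at most $12\ell_k$ at $\tau=1/4$. Hence it equals $\mu_j$ for some $\tau\in(0,1/4)$, and we set $x^j=x(\tau)$. Since $\psi''(\tau)>0$, the Hessian of the barrier function is positive definite there.

As $j\to\infty$, both $y$ and $\pi$ tend to zero. Every limit point thus has $c=t$, $\nabla c=0$, and $\nabla f=-e$, which proves the claim.

The last example shows that (4.10) is a property of the algorithm even when Sard's theorem applies. It is a finite-dimensional relative of Kupka's construction [16].

**EXAMPLE 7.3.** In the variables $x_0,\dots,x_n$, minimize $-(x_0+\dots+x_n)/(n+1)$ subject to
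$$2^{-n}x_0+\sum_{i=1}^n2^{-i}\psi(x_i)\le t,\qquad\pm x_i-2\le t,\quad i=0,\dots,n.$$
From $\bar x=0$ we have $s_0=0$, and all runs are bounded. By Theorem 4.6, for almost every $t\in(0,1)$ the limit points of Algorithm 3.1 have multipliers bounded by a function whose integral over $(0,1)$ is at most $3$.

Yet for every $t\in(0,1)$ there is a strict local minimizer whose unique multiplier has norm $2^n/(n+1)$. To see this, choose $a_i\in\{0,1\}$ with $0\le t-\sum_{i=1}^na_i2^{-i}\le2^{-n}$. Since $\psi'(a_i+\xi)\ge16\xi^2$ for $\xi\in[0,1/4]$, there is $\xi_i\in(0,2^{(i-n)/2}/4]$ with $\psi'(a_i+\xi_i)=2^{i-n}$.

Put $x_i=a_i+\xi_i$. By convexity,
$$0\le\sum_{i=1}^n2^{-i}\big(\psi(x_i)-a_i\big)\le2^{-n}\sum_{i=1}^n\xi_i<2^{-n}.$$
Some $x_0\in[-1,1]$ therefore makes the first constraint active, and all the other constraints are inactive. The KKT conditions hold with the multiplier $2^n/(n+1)$ for the first constraint. The Hessian of the Lagrangian is positive definite on the tangent space, because $\psi''(x_i)>0$ for $i\ge1$ and the constraint has a nonzero derivative in $x_0$.
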